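# How Many Jobs Does Prejudice Cost? Career-Long Effects of Social Bias on Learning from Reviews

Claude

*Autonomous unpublished manuscript*

## Abstract

Reviews gradually wash out a biased prior, but how many jobs does a worker lose along the way? We answer this question in the online labor market of Monachou and Ashlagi. Over a career of $K$ periods, a minority worker suffers order $\log K$ discriminatory rejections. Nevertheless, in regular markets his expected net loss of jobs stays bounded, uniformly over all matching policies. The reason is that biased employers hire selectively and therefore leave better reviews. Under uniform matching, this returns to the worker exactly the average number of good reviews that prejudice removed from his prior. When priors are strong, we prove that the remaining loss is positive and estimate its size. Without selection in reviews, the loss grows logarithmically. When low ratings can end a career, it turns into a linear gain, because bias among some employers strictly raises the probability of survival. As a consequence, the welfare comparison stated for this model (Theorem 1 of Monachou and Ashlagi) can fail for patient workers. Finally, we determine how the cost of meeting biased employers depends on when the meetings take place.

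## 1 Introduction

Discrimination on online platforms often falls most heavily on newcomers. Cui et al. [8] find that one positive review makes the racial gap in acceptance rates on Airbnb statistically undetectable. Lambin and Palikot [12] find that new minority drivers on a ridesharing platform earn 11.6% less than comparable drivers, and that this gap almost disappears as reviews accumulate. Monachou and Ashlagi [13] give a simple model of the phenomenon. Employers average a worker's reviews with a prior, and some of them hold a prior about minority workers that is too low. In the long run, beliefs about equally skilled workers converge to the same limit.

Convergence of beliefs does not tell us what prejudice costs. After $n$ reviews, the beliefs of biased and unbiased employers differ by order $1/n$, which is not summable. A count of discriminatory rejections therefore suggests that the cost grows without bound. But a rejection also changes the worker's record, and with it every later decision. We ask for the net effect: *over a whole career, how many fewer jobs does a minority worker obtain than an equally skilled majority worker?*

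Under uniform matching, there are three different answers for a career of length $K$.

| Market | Expected jobs lost | Result |
|---|---|---|
| Reviews do not depend on the reviewer's initial enthusiasm | $\alpha\log K+O(1)$, with $\alpha>0$ | Theorem 1 |
| Reviews as in [13], and hiring never stops | A finite limit, positive for strong priors | Theorems 1 and 2 |
| Reviews as in [13], and low ratings stop hiring | $-cK+o(K)$, with $c>0$ | Theorem 3 |

The last row yields a counterexample to the claim that minority workers always have lower welfare [13, Theorem 1], within the assumptions of that claim (Corollary 1). Theorem 2 recovers the claim for long careers and strong priors. We also treat arbitrary matching policies. A discriminatory rejection in a late period $k$ costs about $(k/K)^\kappa$ jobs by period $K$, where $\kappa$ measures the strength of selection (Theorem 4). Under strong priors, brief early exposure to mild bias permanently hurts workers whom the prior underrates and permanently helps those it overrates (Theorem 5).

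The underlying selection effect is well known. Self-selection in ratings is analyzed in [1, 4]. That a tougher standard improves the record of those who pass it is the idea behind Becker's outcome test [3]. Related reversals appear in promotions [9], Bayesian evaluation [5], algorithms trained on selective labels [14], and a seller's choice of reviewer [10]. Closest in spirit, Bardhi et al. [2] ask whether early discrimination by a Bayesian employer spirals or corrects itself, and find that the answer depends on whether learning comes from bad news or good news. Other work studies discrimination through endogenous sampling [6], strategic reputation building [12], and biased ratings [15]. For the model of [13], the results we know of concern the limit of beliefs and the sign of welfare differences. To our knowledge, the cumulative gap has not been determined before.

On the technical side, the rating is a generalized urn [11] whose draws arrive at a state-dependent rate. Almost sure convergence is too coarse for our question, because we must track every term of order $1/k$ in the hiring probability. We combine an exact accounting identity with moment recursions in the style of Chung [7]. The sign results rest on a value function that turns out to be concave without any curvature assumption on preferences.

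## 2 Model

We follow one worker through periods $k=1,\dots,K$ of the market in [13]. He belongs to the majority ($A$) or the minority ($B$), and has a fixed skill $Q\in\{H,L\}$.

**Beliefs.** Let $G_k$ and $B_k$ count his good and bad reviews before period $k$, with $G_1=B_1=0$. The prior consists of $N_0$ fictitious reviews, of which $G_0$ are good, where $0<G_0<N_0$ are integers. Put
$$q_0=\frac{G_0}{N_0},\qquad M_k=G_k+B_k+N_0,\qquad q_k=\frac{G_k+G_0}{M_k}\quad(k\ge1).$$
Non-discriminating ($N$) employers hold belief $q_k$. A discriminating ($D$) employer who faces a minority worker replaces $G_0$ by $\beta G_0$, where $\beta\in(0,1)$. She thus deducts $\Delta=(1-\beta)G_0$ good reviews. Let $e_k\in\{0,1\}$ indicate such a meeting. The belief of the $k$-th employer is
$$x_k=q_k-e_k\Delta/M_k .$$

**Hiring and reviews.** The employer hires if $A_k+x_k+\mu_P\ge0$. After hiring, she leaves a review with probability $\eta>0$. The review is good if $A_k+\mathbf 1_{\{Q=H\}}+P_k\ge0$. The shocks $A_k$ and $P_k$ are independent, with continuous distribution functions $F_A,F_P$ of bounded support, and $\mu_P=\mathbb EP_k$. We call $(F_A,F_P,Q,\eta)$ the *market*. Define
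$$h(x)=\mathbb P(A_k+x+\mu_P\ge0),\qquad \psi(x)=\mathbb P(P_k+\mathbf 1_{\{Q=H\}}\ge x+\mu_P),$$
$$g(x)=\int_{-\infty}^x\psi\,dh,\qquad \varphi(x)=g(x)/h(x).$$
At belief $x$, the hiring probability is $h(x)$, and a review is good with probability $\varphi(x)$. The review of a *marginal* employer, who is indifferent about hiring, is good with probability $\psi(x)$. Since $\psi$ is nonincreasing, $\varphi$ is nonincreasing and $\varphi\ge\psi$.

**Matching.** For a majority worker, $e_k\equiv0$. For a minority worker, a *policy* is any random sequence $(e_k)$ in which $e_k$ is chosen before the shocks of period $k$ are drawn. Formally, $e_k$ and the worker's history are measurable with respect to a filtration $\mathcal F_k$, and the shocks and review coin of period $k$ are independent of $\mathcal F_k$. This covers adaptive platforms, including those that know every employer's type. Write $\pi_k=\mathbb Ee_k$. Under *uniform matching* (UM), $e_k$ is Bernoulli($\pi$) independently of the past, where $\pi\in(0,1]$ is the share of $D$ employers.

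**Career cost.** Let $\mathbb E^A$ and $\mathbb E^B$ denote expectations for the two groups. The welfare of group $c$ in [13] is $W^c_Q(K)=\sum_{k\le K}\delta^k\,\mathbb E^ch(x_k)$, with $\delta\in(0,1)$. We study the expected number of jobs lost,
$$d(K)=\sum_{k=1}^K\big(\mathbb E^Ah(x_k)-\mathbb E^Bh(x_k)\big).$$
A rejection is *discriminatory* if the same employer, with the same shock, would have hired a majority worker with the same record.

**Assumptions.** We consider two kinds of markets.

**Assumption 1 (Regular market)** *On $[0,1]$, the functions $h$ and $\psi$ are $C^3$, with $h(0)>0$, $h'>0$ and $\psi'<0$.*

**Assumption 2 (Hiring can stop)** *There is $\underline x\in(0,q_0)$ with $h(\underline x)=0$ and $\underline x<\psi(\underline x)<1$. On $[\underline x,1]$, $h$ is strictly increasing and $\psi$ is strictly decreasing.*

In both cases $\varphi$ has a unique fixed point $q_*\in(0,1)$, the limiting rating of [13]. Put $h_*=h(q_*)$ and $\nu=\eta h_*$. In a regular market $\varphi'=-(\varphi-\psi)h'/h$, and we measure selection by
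$$\gamma=q_*-\psi(q_*)>0,\qquad \kappa=-\varphi'(q_*)=\gamma h'(q_*)/h_*>0 .$$

## 3 Career Effects of Belief-Based Social Bias

All proofs appear in the Appendix.

**An accounting identity.** Let $Y_k=G_k+G_0-q_*M_k$ be the worker's surplus of good reviews over the long-run proportion. We call
$$\rho_k=\mathbb E^BY_k-\mathbb E^AY_k$$
the minority worker's *refund*. Also define
$$\ell(x)=\int_{q_*}^x\big(\psi(q_*)-\psi(y)\big)\,dh(y)\ \ge0,\qquad S_K=\eta\sum_{k=1}^K\big(\mathbb E^B\ell(x_k)-\mathbb E^A\ell(x_k)\big).$$

**Lemma 1** *In a regular market, every policy satisfies $\eta\gamma\,d(K)=\rho_{K+1}+S_K$.*

The identity is useful because $\ell'(q_*)=0$. A shift of order $1/k$ in beliefs then has a summable effect on $S_K$. The next lemma makes this precise and computes the refund. Put
$$w_{k,K}=\frac{k^\kappa-(k-1)^\kappa}{K^\kappa},\qquad \varepsilon_K=K^{-\kappa}\sum_{k=1}^Kk^{\kappa-3/2}.$$
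The weights $w_{k,K}$ sum to one, and $\varepsilon_K\to0$.

**Lemma 2** *In a regular market, for every policy and every $f\in C^3[0,1]$,*
$$\mathbb E^Bf(x_k)-\mathbb E^Af(x_k)=f'(q_*)\,\frac{\rho_k-\Delta\pi_k}{\nu k}+O(k^{-3/2}).\tag{1}$$
*Moreover, for $1\le T\le K$,*
$$\rho_{K+1}=\Delta\sum_{k=1}^Kw_{k,K}\,\pi_k+O(\varepsilon_K),\qquad S_K-S_T=O(T^{-1/2}).\tag{2}$$
*The implied constants are at most $CN_0^b$, where $b$ is absolute and $C$ depends only on the market and $f$.*

**Unbounded discrimination at bounded cost.** We can now compare the number of discriminatory rejections with the number of jobs lost.

**Theorem 1 (Bounded career cost)** *Consider a regular market under UM, and let $\alpha=\pi\Delta h'(q_*)/\nu$.*

1. *The expected number of discriminatory rejections in $K$ periods is $\alpha\log K+O(1)$.*
2. *The refund $\rho_K$ converges to $\pi\Delta$, and $d(K)$ converges to the finite limit*
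$$d_\infty=\frac{\pi\Delta+S_\infty}{\eta\gamma}.$$
3. *Suppose instead that each review is good with probability $q_*$, independently of everything else. Then $d(K)=\alpha\log K+O(1)$.*

The limiting refund $\pi\Delta$ is the number of good reviews that the average employer deducts. It does not depend on preferences, skill or the review rate. Once it is in place, $N$ employers hire the minority worker more often than a majority worker of the same age. To leading order, this offsets the shortfall at $D$ employers.

Part 3 isolates the role of selection. That rating system has the same limiting ratings and hiring rates, but no rejection is ever repaid.

**Sign and size of the cost.** Let $\chi_s(q)$ solve $\partial_s\chi_s=\varphi(\chi_s)-\chi_s$ with $\chi_0=q$, and define
$$u(q)=\int_0^\infty e^s\Big(1-\frac{h_*}{h(\chi_s(q))}\Big)ds,\qquad m(q)=1+u(q)+(\psi(q)-q)\,u'(q).$$
To interpret these functions, ignore the noise in reviews. A rating $q$ based on $M$ reviews is then worth $Mu(q)/\eta$ future jobs relative to the rating $q_*$. The quantity $m(q)$ is the value of a marginal hire, counting both the job and the review it may bring.

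**Lemma 3** *In a regular market, $u\in C^2[0,1]$ is concave, $u'>0$, $u(q_*)=0$ and $u'(q_*)=1/\gamma$. Furthermore, $m(q)>0$ for $q<q_*$ and $m(q)<0$ for $q>q_*$.*

A discriminatory rejection can therefore benefit a worker whose rating exceeds $q_*$, so the sign of $d_\infty$ is not evident. With a strong prior, the losses always prevail.

**Theorem 2 (Cost under strong priors)** *For every regular market there is a constant $C$ such that, under UM and for all $G_0,N_0,\beta,\pi$,*
$$d_\infty\ \ge\ \frac{\pi N_0}{\eta}\int_{\beta q_0}^{q_0}u'(\max\{q,q_*\})\,dq-C\log N_0,\tag{3}$$
$$\Big|\,d_\infty-\frac{N_0}{\eta}\Big[u(q_0)-u\Big(q_0-\frac{\pi\Delta}{N_0}\Big)\Big]\Big|\le C\Big(\pi(1-\pi)\frac{\Delta^2}{N_0}+\log N_0\Big).\tag{4}$$
*In particular, for fixed $q_0,\beta,\pi$ and large $N_0$, the cost $d_\infty$ is positive and of order $N_0$.*

By (4), the bound (3) is tight up to $O(\log N_0)$ when $\pi=1$ and $\beta q_0\ge q_*$. When $q_0\le q_*$, the main term of (3) equals $\pi\Delta/(\eta\gamma)$. For example, let $A_k$ be uniform on $[-1,1]$, let $P_k$ be uniform on $[-3,3]$, and take $Q=L$, $q_0=1/2$. Then $q_*=7/13$ and $\gamma=5/39$. To leading order, each good review deducted by the average employer costs at least $7.8/\eta$ jobs.

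**Reversal when hiring can stop.** Lemma 3 of [13] observes that hiring may stop when preferences are not rich enough. One might expect minority workers to be more exposed to this risk. As long as some employers are unbiased, the opposite holds. Say that a worker *survives* if he is hired infinitely often in an infinite career.

**Theorem 3 (Bias raises survival)** *Under Assumption 2 and UM with $\pi\in(0,1)$, the survival probabilities of the two groups satisfy $\sigma^B>\sigma^A>0$, and*
$$\lim_{K\to\infty}\frac{d(K)}K=-h_*(\sigma^B-\sigma^A)<0 .$$

A career ends only when the *unbiased* employers stop hiring, and this threshold is the same for both groups. Biased employers slow the arrival of reviews, but the reviews they do leave are better than average. The theorem needs neither a strong prior nor a small bias.

The richness assumption of [13] excludes such markets. For supports $[\underline a,\overline a]$ and $[\underline p,\overline p]$, it requires
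$$h(0)>0,\qquad \underline a+\mu_P+q_0\le0,\qquad \underline a+\overline p>0,\qquad \overline a+1+\underline p<0.\tag{5}$$
However, at any fixed horizon, a small perturbation restores (5) and preserves the reversal.

**Corollary 1** *For all $G_0,N_0,\beta,\eta$ and $\pi\in(0,1)$, there are $F_A,F_P$ satisfying (5), a lifetime $K$ and a discount factor $\delta<1$ such that, under UM, $W^B_Q(K)>W^A_Q(K)$ for both $Q=H$ and $Q=L$.*

Thus Theorem 1 of [13] does not hold as stated. Its proof sketch first treats small $\delta$ and then extends the conclusion to all $\delta<1$. Our examples take $\delta$ close to one and do not contradict the first step.

## 4 Policy Design

The directed matching policy of [13] aims to reduce the number of meetings between minority workers and $D$ employers. We show that the timing of these meetings can matter more than their number.

### 4.1 The cost of an arbitrary policy

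**Theorem 4 (Timing of exposure)** *Fix a regular market and $G_0,N_0,\beta$. Uniformly over all policies and $1\le T\le K$,*
$$d(K)=\frac{\Delta}{\eta\gamma}\sum_{k=1}^K\frac{k^\kappa-(k-1)^\kappa}{K^\kappa}\,\pi_k+\frac{S_T}{\eta\gamma}+O(T^{-1/2}+\varepsilon_K).\tag{6}$$
*The term $S_T$ depends only on the first $T$ periods of the policy, and it vanishes if $\pi_1=\dots=\pi_T=0$. Moreover, $|d(K)|$ is bounded uniformly over all $K$ and all policies.*

For large $k$, the coefficient of $\pi_k$ in (6) is asymptotic to $\frac{\Delta h'(q_*)}{\nu k}\,(k/K)^\kappa$. To leading order, the first factor is the probability that a $D$ employer makes a discriminatory rejection. The second is the part of that rejection still unpaid at period $K$.

For instance, a worker who meets $D$ employers exactly in the periods between $\sqrt K$ and $K/\log K$ suffers order $\log K$ discriminatory rejections, yet $d(K)\to0$. A worker who meets them exactly in the second half of his career suffers $O(1)$ such rejections, yet $d(K)\to(1-2^{-\kappa})\Delta/(\eta\gamma)$.

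Now suppose that the first $T$ periods are protected, with $T\to\infty$ and $T=o(K)$, and that a fixed fraction of the remaining meetings must be with $D$ employers. By (6), it is asymptotically optimal to schedule those meetings as late as possible if $\kappa<1$, and as early as possible if $\kappa>1$.

### 4.2 Exposure at the start of a career

The earliest meetings act through $S_T$, and their effect is permanent. Consider the policy that matches a minority worker as in UM for $\lfloor\epsilon N_0\rfloor$ periods, and only with $N$ employers afterwards. This is an idealized version of a stay in the learning pool of [13], followed by protection.

**Theorem 5 (Early exposure)** *Fix a regular market, $\pi\in(0,1]$ and $q_0\ne q_*$. There is $\epsilon_0\in(0,1)$ such that, for fixed $\epsilon,\,1-\beta\in(0,\epsilon_0]$ and all large $N_0$, the limit of $d(K)$ under this policy has order $N_0$ and the sign of $q_*-q_0$.*

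In every regular market, then, an overrated worker can be better off in the long run with some exposure to bias than with none. Reducing exposure does not by itself guarantee a welfare improvement.

## 5 Conclusion and Open Questions

In this model, the number of discriminatory decisions and the number of jobs lost have different orders of growth, and the loss can even be negative. These findings do not make bias harmless. The lost jobs come early, repayment is slow when $\kappa$ is small, and the residual cost grows with the strength of the prior. The refund also relies on two features of the model: reviews report realized utility without bias, and rejected workers stay on the platform.

Several questions remain. We have not determined the sign of $d_\infty$ in regular markets with weak priors. It would be useful to have conditions on $F_A$ and $F_P$ under which $d(K)>0$ at every horizon. Finally, how much of the refund survives when workers compete for jobs, or leave after a spell without work?

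## References

[1] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Learning from reviews: The selection effect and the speed of learning. *Econometrica*, 2022.

[2] A. Bardhi, Y. Guo, and B. Strulovici. Early-career discrimination: Spiraling or self-correcting? Working paper, 2023.

[3] G. S. Becker. Nobel lecture: The economic way of looking at behavior. *Journal of Political Economy*, 1993.

[4] O. Besbes and M. Scarsini. On information distortions in online ratings. *Operations Research*, 2018.

[5] J. A. Bohren, A. Imas, and M. Rosenberg. The dynamics of discrimination: Theory and evidence. *American Economic Review*, 2019.

[6] Y.-K. Che, K. Kim, and W. Zhong. Statistical discrimination in ratings-guided markets. arXiv:2004.11531, 2020.

[7] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 1954.

[8] R. Cui, J. Li, and D. J. Zhang. Reducing discrimination with reviews in the sharing economy: Evidence from field experiments on Airbnb. *Management Science*, 2020.

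[9] R. G. Fryer. Belief flipping in a dynamic model of statistical discrimination. *Journal of Public Economics*, 2007.

[10] D. Gill and D. Sgroi. The optimal choice of pre-launch reviewer. *Journal of Economic Theory*, 2012.

[11] B. M. Hill, D. Lane, and W. Sudderth. A strong law for some generalized urn processes. *Annals of Probability*, 1980.

[12] X. Lambin and E. Palikot. Fighting discrimination with reputation: The case of online platforms. arXiv:2607.05627, 2026.

[13] F. Monachou and I. Ashlagi. Discrimination in online markets: Effects of social bias on learning from reviews and policy design. *NeurIPS*, 2019.

[14] A. Rambachan and J. Roth. Bias in, bias out? Evaluating the folk wisdom. arXiv:1909.08518, 2019.

[15] M. Smit and F. P. Santos. Fairness dynamics in digital economy platforms with biased ratings. *AAMAS*, 2026.

# Appendix

Appendix A derives moment estimates for the rating process. Appendices B and C prove the results of Sections 3 and 4.

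## A Rating Dynamics

**Lemma A.1.** *Let $(Y_k)$ be an adapted process with $Y_1$ deterministic and $|Y_{k+1}-Y_k|\le1$. Suppose its conditional drift is nonpositive when $Y_k>\Delta$ and nonnegative when $Y_k<0$. Then $\|Y_k\|_p\le C_p(|Y_1|+\Delta+\sqrt k)$ for every $p\in[1,\infty)$.*

*Proof.* We may take $p\ge4$. Let $Z_k=\operatorname{dist}(Y_k,[0,\Delta])$. The function $\operatorname{dist}(\cdot,[0,\Delta])^p$ is $C^2$, and its derivative at $Y_k$ times the drift is nonpositive. Taylor's formula gives
$$\mathbb EZ_{k+1}^p\le\mathbb EZ_k^p+p^2\,\mathbb E(Z_k+1)^{p-2}.$$
Hence $t=\max_{i\le k}\|Z_i\|_p$ satisfies $t^p\le Z_1^p+p^2k(t+1)^{p-2}$. If $t\ge\max\{1,2Z_1\}$, this implies $t^p/2\le p^2k(2t)^{p-2}$, so $t\le C_p\sqrt k$. ∎

In the rest of this appendix, the market is either regular or the variant in Theorem 1(3). The variant corresponds to $\psi\equiv q_*$ and $\kappa=0$.

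We write $Z_k=\mathcal O(k^a)$ if $\|Z_k\|_p\le C_pN_0^bk^a$ for all $p<\infty$, all $k\ge1$ and all policies. Here $b$ is absolute, and $C_p$ depends only on $p$, the market and any test function involved. By Hölder's inequality, such bounds can be multiplied. Note that $\Delta=\mathcal O(1)$.

Put $z_k=x_k-q_*=(Y_k-\Delta e_k)/M_k$, $R_k=M_k-\nu k$ and $r=g-q_*h=h\cdot(\varphi-q_*)$. Then
$$\mathbb E[Y_{k+1}-Y_k\mid\mathcal F_k]=\eta r(x_k),\qquad \mathbb E[R_{k+1}-R_k\mid\mathcal F_k]=\eta(h(x_k)-h_*),\tag{A.1}$$
with $r(q_*)=0$ and $\eta r'(q_*)=-\kappa\nu$.

**Lemma A.2.** *We have $Y_k=\mathcal O(k^{1/2})$, $1/M_k=\mathcal O(k^{-1})$, $z_k=\mathcal O(k^{-1/2})$ and $R_k=\mathcal O(k^{1/2})$. Moreover, $1/M_k=1/(\nu k)+\mathcal O(k^{-3/2})$ and*
$$z_k=\frac{Y_k-\Delta e_k}{\nu k}-\frac{Y_kR_k}{(\nu k)^2}+\mathcal O(k^{-3/2}).\tag{A.2}$$

*Proof.* If $Y_k>\Delta$, then $x_k>q_*$ and $r(x_k)\le0$. If $Y_k<0$, then $x_k<q_*$ and $r(x_k)\ge0$. Since $|Y_1|\le N_0$, Lemma A.1 bounds $Y_k$.

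The variable $M_k$ stochastically dominates $1+\mathrm{Bin}(k-1,\eta h(0))$. A Chernoff bound gives $1/M_k=\mathcal O(k^{-1})$, and the bound on $z_k$ follows.

By (A.1), $R_k$ is the sum of $N_0-\nu$, a martingale with bounded increments, and $\eta\sum_{i<k}(h(x_i)-h_*)$. The martingale is $\mathcal O(k^{1/2})$ by Azuma's inequality. The last sum is $\mathcal O(k^{1/2})$ by Minkowski's inequality and the bound on $z_i$. The two expansions now follow from the identity
$$\frac1{M_k}=\frac1{\nu k}-\frac{R_k}{(\nu k)^2}+\frac{R_k^2}{(\nu k)^2M_k}.\qquad∎$$

**Lemma A.3.** *There are constants $v_1,v_2$, depending only on the market, such that every policy satisfies*
$$\mathbb EY_k^2=v_1k+\mathcal O(k^{1/2}),\qquad \mathbb E[Y_kR_k]=v_2k+\mathcal O(k^{1/2}).$$

*Proof.* First consider a deterministic sequence with $a_1=\mathcal O(1)$ and
$$a_{k+1}=(1-\lambda/k)a_k+c+\mathcal O(k^{-1/2}),$$
where $\lambda\ge0$ and $c$ depend only on the market. The sequence $a_k-ck/(1+\lambda)$ satisfies the same recursion with $c=0$. Since $|1-\lambda/k|\le1$ for $k\ge\lambda$, summing the errors gives $a_k=ck/(1+\lambda)+\mathcal O(k^{1/2})$.

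Let $\theta=h'(q_*)/h_*$. By Lemma A.2 and Taylor's formula, the two drifts in (A.1) equal $-\kappa Y_k/k+\mathcal O(k^{-1})$ and $\theta Y_k/k+\mathcal O(k^{-1})$, respectively. Also,
$$\mathbb E[(Y_{k+1}-Y_k)^2\mid\mathcal F_k]=\eta\big[(1-q_*)^2g+q_*^2(h-g)\big](x_k)=\nu q_*(1-q_*)+\mathcal O(k^{-1/2}),$$
$$\mathbb E[(Y_{k+1}-Y_k)(R_{k+1}-R_k)\mid\mathcal F_k]=(1-\nu)\,\eta r(x_k)=\mathcal O(k^{-1/2}).$$
Therefore
$$\mathbb EY_{k+1}^2=(1-2\kappa/k)\,\mathbb EY_k^2+\nu q_*(1-q_*)+\mathcal O(k^{-1/2}),$$
$$\mathbb E[Y_{k+1}R_{k+1}]=(1-\kappa/k)\,\mathbb E[Y_kR_k]+\theta\,\mathbb EY_k^2/k+\mathcal O(k^{-1/2}).$$
Solving these recursions in turn gives $v_1=\nu q_*(1-q_*)/(1+2\kappa)$ and $v_2=\theta v_1/(1+\kappa)$. ∎

## B Proofs from Section 3

***Proof of Lemma 1.*** We have $r(x)=\int_{q_*}^x(\psi-q_*)\,dh=-\ell(x)-\gamma(h(x)-h_*)$. Summing (A.1) gives, for either group,
$$\eta\gamma\sum_{k\le K}\big(\mathbb Eh(x_k)-h_*\big)=Y_1-\mathbb EY_{K+1}-\eta\sum_{k\le K}\mathbb E\ell(x_k).$$
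Both groups have the same $Y_1$. Subtract the identity for $B$ from the identity for $A$. ∎

***Proof of Lemma 2.*** By (A.2), $z_k^2=Y_k^2/(\nu k)^2+\mathcal O(k^{-3/2})$. Taylor's formula, (A.2) and Lemma A.3 give
$$\mathbb Ef(x_k)=f(q_*)+f'(q_*)\frac{\mathbb EY_k-\Delta\,\mathbb Ee_k}{\nu k}+\frac{\frac12f''(q_*)v_1-f'(q_*)v_2}{\nu^2k}+\mathcal O(k^{-3/2}).$$
The third term does not depend on the policy, and a majority worker corresponds to the policy $e_k\equiv0$. Subtraction proves (1). This argument also applies to the variant $\psi\equiv q_*$.

Taking $f=\ell$ shows that the $k$-th term of $S_K$ is $\mathcal O(k^{-3/2})$. This proves the second part of (2).

Taking $f=\eta r$ and using (A.1) gives
$$\rho_{k+1}=\Big(1-\frac\kappa k\Big)\rho_k+\frac\kappa k\Delta\pi_k+\mathcal O(k^{-3/2}),\qquad\rho_1=0 .$$
For $k\ge\kappa$, this implies $|\rho_{k+1}|\le\max\{|\rho_k|,\Delta\}+\mathcal O(k^{-3/2})$. Hence $\rho_k=\mathcal O(1)$. Multiply the recursion by $k^\kappa$ and use $\kappa k^{\kappa-1}=k^\kappa-(k-1)^\kappa+O(k^{\kappa-2})$ to obtain
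$$k^\kappa\rho_{k+1}-(k-1)^\kappa\rho_k=\Delta\pi_k\big(k^\kappa-(k-1)^\kappa\big)+\mathcal O(k^{\kappa-3/2}).$$
Summing over $k\le K$ and dividing by $K^\kappa$ proves the first part of (2). ∎

***Proof of Theorem 1.*** By Lemma A.2, under any policy the probability of a discriminatory rejection in period $k$ is
$$\mathbb E^B[h(q_k)-h(x_k)]=\frac{\Delta h'(q_*)}{\nu k}\,\pi_k+\mathcal O(k^{-3/2}).$$
Summing with $\pi_k=\pi$ proves part 1. By (2), $\rho_K\to\pi\Delta$ and $S_K$ converges, so Lemma 1 gives part 2. In part 3, $Y_k$ is a martingale for both groups, so $\rho_k\equiv0$. The claim follows by summing (1) with $f=h$. ∎

***Proof of Lemma 3.*** *Regularity.* The flow $\chi_s$ preserves $[0,1]$. Since $\varphi'\le0$, we have $|\chi_s-q_*|\le e^{-s}$, so $\int_0^\infty|\varphi'(\chi_t)+\kappa|\,dt$ is bounded uniformly in $q$. Consequently,
$$0<\partial_q\chi_s=\exp\int_0^s(\varphi'(\chi_t)-1)\,dt\le Ce^{-(1+\kappa)s}.$$
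A bound of the same form holds for $|\chi_s-q_*|$, because $\chi_s(q_*)=q_*$. It also holds for the absolute value of
$$\partial_q^2\chi_s=\partial_q\chi_s\int_0^s\varphi''(\chi_t)\,\partial_q\chi_t\,dt .$$
As $\kappa>0$, the integral defining $u$ converges and can be differentiated twice under the integral sign. This gives $u\in C^2$, $u'>0$ and $u(q_*)=0$.

*Differential equations.* Let $a(q)=g(q)-qh(q)$, which has the sign of $q_*-q$. Differentiating
$$u(\chi_t(q))=e^{-t}\int_t^\infty e^s\big(1-h_*/h(\chi_s(q))\big)\,ds$$
at $t=0$ yields
$$h\cdot(1+u)+au'=h_* .\tag{B.1}$$
Differentiating (B.1) and using $g'=\psi h'$ gives
$$h'm+au''=0 .\tag{B.2}$$
Thus $m(q_*)=0$, which means $u'(q_*)=1/\gamma$. For $q\ne q_*$,
$$m'=\psi'u'+(\psi-q)u''=\psi'u'+\frac{(q-\psi)h'}{a}\,m,\qquad\text{where }\psi'u'<0.\tag{B.3}$$

*Sign above $q_*$.* Here $q>\psi$ and $a<0$, so $m'<0$ wherever $m\ge0$. Suppose $m(t)\ge0$ for some $t>q_*$. Then $m$ attains a nonnegative maximum over $[q_*,t]$ at a point of $(q_*,t]$. At that point $m'\ge0$, a contradiction.

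*Sign below $q_*$.* Since $\gamma>0$, we have $q>\psi$ on some interval $(\bar q,q_*)$. There $a>0$, so $m'<0$ wherever $m\le0$. Suppose $m(t)\le0$ for some $t$ in this interval. Then $m$ attains a nonpositive minimum over $[t,q_*]$ at a point of $[t,q_*)$. At that point $m'\ge0$, a contradiction. Hence $m>0$ on $(\bar q,q_*)$. If $m$ had a zero in $[0,q_*)$, then $m'\ge0$ at the largest such zero, contrary to (B.3).

Finally, $m$ and $a$ have the same sign, so (B.2) gives $u''\le0$. ∎

The next lemma is used for Theorems 2 and 5. Define
$$j(q)=q-q_*-\gamma u(q),\qquad j_+=j\,\mathbf 1_{\{q>q_*\}},\qquad j_-=j\,\mathbf 1_{\{q<q_*\}}.$$
By Lemma 3, $j$ is convex, $j(q_*)=j'(q_*)=0$ and $j'<1$. All three functions have Lipschitz derivatives and lie between $0$ and $C(q-q_*)^2$. For such a function $f$, put
$$L_f(x,p)=h(x)f(p)+\big(g(x)-p\,h(x)\big)f'(p),$$
and let $\Gamma(x,p)=\ell(x)+L_j(x,p)$. Equation (B.1) gives $L_j(p,p)=r(p)+\gamma(h(p)-h_*)=-\ell(p)$, so $\Gamma(p,p)=0$. Differentiating in $x$ then shows that
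$$\Gamma(x,p)=\gamma\int_x^p\big[m(p)+(\psi(y)-\psi(p))\,u'(p)\big]\,dh(y).\tag{B.4}$$

**Lemma B.1.** *Let $T=N_0^b$ for a sufficiently large absolute integer $b$. In a regular market, for every policy, every $f\in\{j,j_+,j_-\}$ and every $c\in[0,\Delta]$,*
$$\eta\sum_{k\le T}\mathbb E\,L_f\Big(x_k,\,q_k-\frac c{M_k}\Big)=-N_0f\Big(q_0-\frac c{N_0}\Big)+O(\log N_0),\tag{B.5}$$
$$S_\infty=\eta\sum_{k\le T}\mathbb E^B\ell(x_k)-N_0\,j(q_0)+O(\log N_0).\tag{B.6}$$
*The implied constants depend only on the market.*

*Proof.* Let $p_k=q_k-c/M_k\in[0,1]$. A review with value $\xi\in\{0,1\}$, where $1$ means good, moves $p_k$ by $(\xi-p_k)/(M_k+1)$. It therefore changes $M_kf(p_k)$ by
$$f(p_k)+(\xi-p_k)f'(p_k)+O(1/M_k).$$
Without a review, nothing changes. The main terms thus contribute a conditional drift of $\eta L_f(x_k,p_k)$. Each review increases $M_k$ by one, so the errors total $O(\log T)=O(\log N_0)$ on every path.

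By Lemmas A.2 and A.3, the terminal value satisfies
$$0\le\mathbb E[M_{T+1}f(p_{T+1})]\le C\,\mathbb E\frac{(Y_{T+1}-c)^2}{M_{T+1}}=\frac{Cv_1}\nu+\mathcal O(T^{-1/2}).$$
For $b$ large enough, this is bounded independently of $N_0$. This proves (B.5).

For a majority worker, (B.5) with $f=j$ and $c=0$ reads $\eta\sum_{k\le T}\mathbb E^A\ell(x_k)=N_0j(q_0)+O(\log N_0)$. By (2), $|S_\infty-S_T|$ is bounded independently of $N_0$ for $b$ large enough. This proves (B.6). ∎

***Proof of Theorem 2.*** Condition on the worker's record before period $k$, and write $q=q_k$ and $q'=q_k-\Delta/M_k$. Under UM, the belief $x=x_k$ equals $q$ with probability $1-\pi$ and $q'$ with probability $\pi$. Let $\mathbb E_x$ denote this average.

*Lower bound.* We claim that
$$\mathbb E_x\big[\ell(x)+L_{j_-}(x,q)+(1-\pi)L_{j_+}(x,q)+\pi L_{j_+}(x,q')\big]\ge0.\tag{B.7}$$

If $q\le q_*$, the $j_+$ terms vanish and the bracket equals $\Gamma(x,q)$. This is nonnegative by (B.4), because $x\le q$, $m(q)\ge0$, $u'>0$ and $\psi$ is decreasing.

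If $q>q_*$, the $j_-$ term vanishes. The left side of (B.7) can then be rearranged as
$$(1-\pi)\big[\ell(q)+L_{j_+}(q,q)\big]+\pi\big[\ell(q')+L_{j_+}(q',q')\big]-\pi(1-\pi)I,$$
where
$$I=L_{j_+}(q,q)+L_{j_+}(q',q')-L_{j_+}(q,q')-L_{j_+}(q',q)=\int_{q'}^q\!\int_{q'}^q(\psi(y)-p)\,j_+''(p)\,dp\,dh(y).$$
The first bracket is zero, and the second equals $\ell(\min\{q',q_*\})$. The function $j_+''$ is nonnegative, vanishes below $q_*$, and has integral at most one. For $p\ge q_*$ we have $\psi(y)-p\le(\psi(y)-\psi(q_*))^+$. Hence
$$I\le\int_{q'}^q(\psi(y)-\psi(q_*))^+\,dh(y)=\ell(\min\{q',q_*\}),$$
which proves (B.7).

Take expectations in (B.7), sum over $k\le T$, and apply (B.5) to the three $L$ terms. Together with (B.6), this gives
$$S_\infty\ge-\pi N_0\big[j_+(q_0)-j_+(\beta q_0)\big]-O(\log N_0).$$
By Theorem 1,
$$\eta\gamma\,d_\infty=\pi\Delta+S_\infty\ge\pi N_0\int_{\beta q_0}^{q_0}(1-j_+'(q))\,dq-O(\log N_0).$$
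Since $1-j_+'(q)=\gamma u'(\max\{q,q_*\})$, we obtain (3).

*Two-sided bound.* Let $p=q_k-\pi\Delta/M_k$, so that $\mathbb E_xx=p$. The function $\Gamma(\cdot,p)$ vanishes at $p$ and has a uniformly bounded second derivative. Therefore
$$|\mathbb E_x\Gamma(x,p)|\le C\pi(1-\pi)\Delta^2/M_k^2 .$$
The expected time that $M_k$ spends at any one value is at most $1/(\eta h(0))$, so $\sum_k\mathbb EM_k^{-2}\le C/N_0$. Now (B.5) with $f=j$ and $c=\pi\Delta$, together with (B.6), gives
$$S_\infty=N_0\big[j(q_0-\pi\Delta/N_0)-j(q_0)\big]+O\big(\pi(1-\pi)\Delta^2/N_0+\log N_0\big).$$
Adding $\pi\Delta$, substituting the definition of $j$ and dividing by $\eta\gamma$ proves (4). ∎

***Proof of Theorem 3.*** On $(\underline x,1]$, the function $\varphi$ is continuous and strictly decreasing, takes values in $(0,1)$, and tends to $\psi(\underline x)$ at $\underline x$. Extend it by this constant on $[0,\underline x]$. Its fixed point satisfies $q_*>\underline x$.

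*Step 1: the review chain.* Index time by reviews. In the state with $G$ good reviews out of $n$, put $q=(G+G_0)/(n+N_0)$ and $q'=q-\Delta/(n+N_0)$. Call the state *active* if $q>\underline x$. A worker in an inactive state is never hired again. A worker of either group in an active state almost surely receives another review, because $\pi<1$.

For a majority worker, that review is good with probability $\varphi(q)$. For a minority worker, the probability is
$$\varphi^B=\frac{(1-\pi)h(q)\varphi(q)+\pi h(q')\varphi(q')}{(1-\pi)h(q)+\pi h(q')}\in[\varphi(q),\varphi(q')].$$
Moreover, $\varphi^B>\varphi(q)$ whenever $q'>\underline x$. Continue both chains fictitiously from inactive states, using probability $\varphi(q)$. Survival is then the event that every visited state is active.

From any starting state, Lemma A.1 applies to $G+G_0-q_*(n+N_0)$ in either continued chain. It gives $\mathbb E(q-q_*)^4=O(n^{-2})$, so $q\to q_*$ almost surely. In calendar time, therefore, $h(x_k)\to h_*$ on survival, and otherwise $h(x_k)=0$ eventually. Bounded convergence gives $d(K)/K\to h_*(\sigma^A-\sigma^B)$.

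*Step 2: the majority survival function.* Let $s(G,n)$ be the survival probability of a majority worker who starts from $(G,n)$. It is zero at inactive states. We need three properties.

(a) *$s$ is nondecreasing in $G$.* Run independent copies from $(G,n)$ and $(G+1,n)$, and merge them when they meet. Their difference changes by at most one per step, so they remain ordered.

(b) *$s>0$ at active states.* The continued chain from $(G,n)$ is eventually always active. Hence $s(G',n')>0$ for some $n'\ge n$ and $G'\le G+n'-n$. By (a), $s(G+n'-n,n')>0$. If $(G,n)$ is active, the path of $n'-n$ good reviews reaches this state through active states, and it has positive probability.

(c) *If $(G+1,n)$ is active, then $s(G+1,n)>s(G,n)$.* In the coupling of (a), with positive probability the upper copy receives only good reviews and the lower copy only bad ones until the lower copy is inactive. This takes finitely many steps because $\underline x>0$. By (b), the upper copy then survives with positive probability.

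*Step 3: comparison.* Evaluate $s$ along the minority chain, stopped at its first inactive state. At active states, $s$ is harmonic for the majority chain. Its expected increment along the minority chain is therefore
$$\big(\varphi^B-\varphi(q)\big)\big(s(G+1,n+1)-s(G,n+1)\big)\ge0 .$$
By (c), this is strictly positive when $q'>\underline x$. That condition holds at $(n,n)$ for large $n$, and the stopped chain reaches this state with positive probability. So the expectation of $s$ increases to a limit strictly above $s(0,0)=\sigma^A$. At every step, this expectation is at most the probability that the chain has not stopped. Hence $\sigma^B>\sigma^A$, and $\sigma^A>0$ by (b). ∎

***Proof of Corollary 1.*** Put $\underline x=\min\{q_0/2,1/4\}$. Let $A_k$ be uniform on $[-5/4,-\underline x]$ and $P_k$ uniform on $[-2,2]$. On $[0,1]$ we have $\psi(x)=(2+\mathbf 1_{\{Q=H\}}-x)/4$, so $7/16\le\psi(\underline x)\le3/4$. Thus Assumption 2 holds for both skill levels. By Theorem 3, there is $K$ with $d(K)<0$ for both. By continuity, $W_Q^B(K)>W_Q^A(K)$ for both $Q$ and some $\delta<1$.

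Now mix the law of $A_k$ with the uniform law on $[-5/4,1/2]$, giving the latter weight $\zeta>0$. The old and new careers can be coupled to coincide with probability at least $1-K\zeta$. Each welfare therefore changes by at most $K^2\zeta$, and both strict inequalities persist for small $\zeta$.

The new distributions have continuous distribution functions, supports $[-5/4,1/2]$ and $[-2,2]$, and $\mu_P=0$. They satisfy (5), since $h(0)>0$, $-5/4+q_0<0$, $-5/4+2>0$ and $1/2+1-2<0$. ∎

## C Proofs from Section 4

***Proof of Theorem 4.*** Substituting (2) into Lemma 1 gives (6). By definition, $S_T$ involves only the first $T$ periods. If $\pi_1=\dots=\pi_T=0$, the two groups have the same law over those periods, so $S_T=0$. For the uniform bound, take $T=1$ in (6). The weights sum to one, $|S_1|\le\max_{[0,1]}\ell$, and the sequence $\varepsilon_K$ is bounded. ∎

***Proof of Theorem 5.*** Since $\pi_k=0$ for $k>\epsilon N_0$, (2) gives $\rho_K\to0$. By Lemma 1, $d(K)\to S_\infty/(\eta\gamma)$. Apply (B.5) with $f=j$ and $c=0$, followed by (B.6) and (B.4). Periods with $x_k=q_k$ contribute nothing, so
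$$\lim_{K\to\infty}d(K)=\sum_{k\le\epsilon N_0}\mathbb E^B\int_{x_k}^{q_k}\big[m(q_k)+(\psi(y)-\psi(q_k))u'(q_k)\big]\,dh(y)+O(\log N_0).\tag{C.1}$$

For $k\le\epsilon N_0$ and $y\in[x_k,q_k]$, we have $|q_k-q_0|\le\epsilon$ and $0\le q_k-y\le1-\beta$. By Lemma 3, $m(q_0)$ is nonzero and has the sign of $q_*-q_0$. By continuity, we can choose $\epsilon_0$ so that the integrand in (C.1) is always within $|m(q_0)|/2$ of $m(q_0)$.

In each of these periods, $e_k=1$ with probability $\pi$. On that event, since $M_k\le2N_0$,
$$\tfrac12(1-\beta)\,q_0\min_{[0,1]}h'\ \le\ h(q_k)-h(x_k)\ \le\ 1 .$$
Thus each of the $\lfloor\epsilon N_0\rfloor$ terms in (C.1) has the sign of $q_*-q_0$, and its magnitude lies between two positive constants that do not depend on $N_0$. For large $N_0$, their sum dominates the error term. ∎
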